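# Sharp retention bounds and a perceptron theorem for a continually adapting adaline-like network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirsch's continuous-time adaline changes its weights during testing as well as training. He proved that it learns nearly orthogonal patterns that recur often enough, and left open the case of linearly separable patterns. We remove the recurrence requirement and find sharp limits on the overlap. For slow adaptation, a single lesson is retained under every input stream if the total overlap of each pattern with the others is below \(1/3\), and this fails for every set in which some total overlap exceeds \(1/2\). We then remove near orthogonality. If tests stop once the output is confident and a teacher corrects mistakes, any recurring set separable with margin \(\gamma\) is learned from zero weights with at most \(\gamma^{-2}\) mistakes, and is then retained forever without a teacher.

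*Keywords:* Adaline; Continual learning; Forgetting; On-line training; Perceptron convergence

## 0. Introduction

A net whose weights are never frozen can damage its memory merely by answering questions. Hirsch [8] studied a simple net of this kind, governed by differential equations, in which a test is a presentation with the training signal switched off.

His main result [8, Theorems 4.2 and 4.3] concerns unit patterns whose mutual inner products are less than \(\varepsilon\) in absolute value, each pattern occurring in any \(N+1\) consecutive inputs. Let \(R>1\) bound the initial weight norm, let \(\kappa\) be the gain, and let \(\delta>0\) be small. The result says that slow adaptation and long presentations give bounded weights and learning in one pass, provided
\[
\varepsilon N(1+\varepsilon)^N<\frac{R-1}{R+1},\qquad
\varepsilon N<\frac{1-\delta-\kappa^{-1}}{R+1}. \tag{H}
\]
The permitted overlap therefore tends to zero as patterns become more numerous or less frequent. Hirsch also reports that he could not obtain an analogue of the perceptron theorem for linearly separable patterns.

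We improve his result in two directions, with the same differential equations.

*Arbitrary input streams.* In place of \(\varepsilon N\) we use
\[
\mu=\max_P\sum_{Q\ne P}|P\cdot Q|,
\]
which is at most \(\varepsilon N\) and does not depend on the stream. Theorem 4.1 gives learning in one pass with no condition on the frequency or number of patterns. Theorem 4.2 gives a converse that holds for every pattern set. In the limit of slow adaptation from zero weights, \(\mu<1/3\) is sufficient, \(\mu\le1/2\) is necessary, and neither constant can be improved.

*Arbitrary separable patterns.* Theorem 4.4 is a perceptron theorem for the net. It allows strongly correlated and linearly dependent patterns, and its mistake bound is the optimal one. A test is stopped when the output becomes confident, a rule that makes no use of the label. Some control of the timing is unavoidable: Section 5 gives three separable patterns that cannot be retained, in any order, when tests run too long.

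Sections 1–3 treat the equations, the response to one pattern, and the interference between patterns. We state the theorems in Section 4, discuss them in Section 5, and prove them in Section 6.

### 0.1. Comparison with other approaches

A long training presentation acts like a step of Kaczmarz's projection method [11]. Forgetting under such steps is studied by Evron et al. [4]. For delta-rule memories, Hu et al. [9] show that repeated edits erase an untouched item when the edited keys span the key space, and Sabău [17] bounds the half-life of stored items. Theorem 4.2 locates the onset of forgetting among linearly independent patterns.

The number \(\mu\) is a cumulative coherence in the sense of Tropp [19]. The use of diagonal dominance to control updates made in arbitrary order goes back to Chazan and Miranker [3].

Evron et al. [5] and Jung, Cho and Yun [10] prove convergence of continual linear classifiers on separable data. Their updates use the true labels throughout. In Theorem 4.4 the net receives finitely many training signals and then adapts to its own output forever. In signal processing this is called decision-directed adaptation; see Macchi and Eweda [12].

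The bound \(\gamma^{-2}\) is Novikoff's [15] for the perceptron. Our proof uses the distance estimates of the relaxation method of Agmon [1] and Motzkin and Schoenberg [14]. What must be added is that the net approximates this method, and that the errors of approximation, which need not die out, do not accumulate. Boundedness of relaxed projections onto a fixed finite family of affine subspaces is due to Meshulam [13]; see also [2]. Lemma 6.3 gives, for our dynamics, a bound that is uniform over pattern sets. Ending a trial at a response threshold is a standard idea in models of reaction time [16].

## 1. The network

Let \(\mathcal P=\{P_1,\dots,P_m\}\) be a set of unit vectors in \(\mathbb R^d\). During a *presentation*, a pattern \(P\) and a training signal \(I\in\{-1,0,1\}\) are held fixed. The output \(y\) and the weight vector \(M\) obey
\[
\dot y=-y+g(M\cdot P+I),\qquad \dot M=\lambda(y-M\cdot P)P. \tag{1}
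\]
Here \(g(s)=\max\{-1,\min\{1,\kappa s\}\}\), \(\kappa>1\), and \(0<\lambda<1\). A *stream* is a succession of presentations starting at time \(t_0\). Neither \(M\) nor \(y\) is ever reset. We assume \(|y(t_0)|\le1\), so \(|y|\le 1\) at all times.

During a presentation \(M\) moves parallel to \(P\), and \(x=M\cdot P\) satisfies
\[
\dot x=\lambda(y-x),\qquad \dot y=-y+g(x+I). \tag{2}
\]
System (2) is unchanged when \(x,y,I\) all change sign. Measuring time from the start of the presentation, its first equation gives
\[
x(t)=x(0)+(1-e^{-\lambda t})(\bar y-x(0)),\qquad |\bar y|\le1, \tag{3}
\]
where \(\bar y\) is a weighted average of \(y\). In particular, an inequality \(|x|\le X\) with \(X\ge1\) persists throughout a presentation.

## 2. Phase plane analysis

We take the following facts from [8, Section 2]. Every solution of (2) converges to an equilibrium. For \(I=\pm1\) the only equilibrium is \((I,I)\). For \(I=0\) the equilibria are a saddle at the origin and two sinks \(\pm(1,1)\), whose open basins we denote by \(\mathcal B_\pm\).

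Since \(g\) is nondecreasing, the system is cooperative. Its flow therefore preserves the coordinatewise order, and a solution whose initial velocity is nonnegative is nondecreasing [7, 18].

The output left by the preceding pattern may have the wrong sign. The value of \(x\) needed to overcome this is
\[
b=b(\lambda,\kappa)=\inf\{x:(x,-1)\in\mathcal B_+\}.
\]

**Lemma 2.1.**

(a) *We have \(0\le b\le\lambda\). If \(I=0\) and \(x(0)>\lambda\), then \(x(t)>0\) for all \(t\ge0\).*

(b) *For \(|y|\le1\), the point \((x,y)\) lies in \(\mathcal B_+\) if \(x>b\), and in \(\mathcal B_-\) if \(x<-b\). Also \((x,-1)\in\mathcal B_-\) if \(x<b\).*

(c) *Given \(\xi>b\), \(X\ge1\) and \(\delta>0\), there is \(T\) with the following property. If \(|x(0)|\le X\), and either \(I=1\), or \(I=0\) and \(x(0)\ge\xi\), then \(|x(t)-1|<\delta\) and \(|y(t)-1|<\delta\) for all \(t\ge T\).*

*Proof.* (a) By comparison it suffices to consider \(\lambda<x(0)\le1\) and \(y(0)=-1\). Then \(x\le1\) always. The function \(w=x+\lambda y\) satisfies \(\dot w=\lambda(g(x)-x)\ge0\) while \(0\le x\le1\). So as long as \(y\le0\), we have \(x\ge w\ge w(0)>0\) and \(\dot y\ge g(w(0))\).

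The solution therefore enters the open positive quadrant. There it dominates a point \((\eta,\eta)\) with \(0<\eta\le1\), whose solution increases to \((1,1)\). Hence \(x\) stays positive and \(b\le\lambda\). Comparison with the origin gives \(b\ge0\).

(b) The first assertion follows from comparison and symmetry. Let \(x<x'<b\). If \((x,-1)\notin\mathcal B_-\), then the solutions from \((x,-1)\) and \((x',-1)\) both tend to the origin. Their difference is nonnegative and nonzero, and eventually solves the linearized system. That system has a positive eigenvalue with a strictly positive left eigenvector, so the difference cannot tend to zero.

(c) For lower bounds, compare with the solution from \((-X,-1)\) or from \((\xi,-1)\), respectively. For upper bounds use (3) and \(y\le1\). ∎

## 3. Interference between patterns

Write \(G_{ij}=P_i\cdot P_j\), \(x_i(t)=M(t)\cdot P_i\), \(a_i=x_i(t_0)\), and \(z_+=\max\{z,0\}\). Put
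\[
\varepsilon=\max_{i\ne j}|G_{ij}|,\qquad \mu_i=\sum_{j\ne i}|G_{ij}|,\qquad \mu=\max_i\mu_i,
\]
\[
\nu=\max_i\sum_{j\ne i}|G_{ij}|\,(|a_j|-1)_+ .
\]
The number \(\nu\) accounts for large initial weights, and vanishes when \(\|M(t_0)\|\le1\).

Hirsch estimates interference by adding one contribution for each presentation. We add one for each pattern, however often it is shown.

**Proposition 3.1.** *Let \(\mu<1\) and \(D=(2\mu+\nu)/(1-\mu)\). For every stream, \(x_i\) changes by at most \(D\) over any interval in which \(P_i\) is not presented. Moreover,*
\[
|x_i(t)|\le\max\{1,|a_i|\}+D\qquad(t\ge t_0). \tag{4}
\]

*Proof.* Write \(M(t)=M(t_0)+\sum_jc_j(t)P_j\), where \(c_j(t_0)=0\), \(\dot c_j=\lambda(y-x_j)\) while \(P_j\) is presented, and \(c_j\) is constant otherwise. Then
\[
x_i=a_i+c_i+q_i,\qquad q_i=\sum_{j\ne i}G_{ij}c_j .
\]
Fix a finite time horizon. Up to that horizon the range of \(q_i\) is an interval \(J_i\) containing \(0\). Call its length \(D_i\).

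While \(P_i\) is presented, \(a_i+c_i\) relaxes toward \(y-q_i\). It is therefore always a weighted average of \(a_i\) and past values of \(y-q_i\), so
\[
a_i+c_i(t)\in\operatorname{conv}\{a_i,-1,1\}-J_i .
\]
It follows that \(|x_i|\le\max\{1,|a_i|\}+D_i\), and that the range of \(c_i\) has length at most \(2+(|a_i|-1)_++D_i\). Hence
\[
D_i\le\sum_{j\ne i}|G_{ij}|\bigl(2+(|a_j|-1)_++D_j\bigr). \tag{5}
\]
Taking the maximum over \(i\) gives \(D_i\le D\), whatever the horizon. When \(P_i\) is not presented, \(x_i\) changes only through \(q_i\). ∎

## 4. Training on many patterns

### 4.1. Arbitrary streams

The *current label* of a pattern is the last nonzero training signal it has received. A stream is *recalled to within \(\rho\)* if, at the end of each presentation of a pattern having a current label \(s\), we have \(|y-s|<\rho\). Other patterns may be untrained, and any pattern may be relabelled at any time. This includes Hirsch's conclusion for eventually consistent pairs.

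**Theorem 4.1.** *Suppose that*
\[
(3-b)\mu+\nu<1-b. \tag{6}
\]
*Then (4) holds. For each \(\rho>0\) there is \(T_*\), depending only on \(\lambda,\kappa,\rho,D\) and \(\max_i|a_i|\), such that every stream whose presentations last at least \(T_*\) is recalled to within \(\rho\).*

Since \(b\le\lambda\), condition (6) holds for small \(\lambda\) whenever \(3\mu+\nu<1\).

Call \(\mathcal P\) *reliable*, for given \(\lambda\) and \(\kappa\), if for each \(\rho>0\) there is \(T_*\) such that every stream starting from \(M(t_0)=0\), with presentations lasting at least \(T_*\), is recalled to within \(\rho\).

**Theorem 4.2.** *Fix \(\lambda\) and \(\kappa\).*

(a) *Every set with \(\mu<\dfrac{1-b}{3-b}\) is reliable.*

(b) *Every reliable set is linearly independent and satisfies*
\[
\mu\le\frac{1-b}{2}+\min\{b,\varepsilon\}.
\]

(c) *Each number strictly between \(\dfrac{1-b}{3-b}\) and \(\dfrac{1-b}{2}\) is the value of \(\mu\) both for reliable and for unreliable sets, with \(\varepsilon\) arbitrarily small.*

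### 4.2. Separable patterns

We now group the input into *rounds*, each devoted to one pattern. The parameters are \(\gamma\in(0,1]\), an integer \(N\ge0\), \(R\ge0\), \(\rho\in(0,1)\), and times \(0<\tau<T\).

**Hypothesis 4.3.**

**Separability:** Each pattern has a label \(s(P)=\pm1\), and some unit vector \(u\) satisfies \(s(P)\,u\cdot P\ge\gamma\) for all \(P\in\mathcal P\).

**Recurrence:** Any \(N+1\) consecutive rounds include every pattern. The order is otherwise arbitrary.

**Initial weights:** \(\|M(t_0)\|\le R\).

**Tests:** A round begins by presenting its pattern \(P\) with \(I=0\). This test ends at the first elapsed time in \([\tau,T]\) at which \(|y|\ge1-\rho\), or at time \(T\) if there is none. The round is *correct* if then \(s(P)y\ge1-\rho\). Otherwise it is a *mistake*.

**Corrections:** After a mistake, and only then, \(P\) is held for a further time of at least \(T\) with \(I=s(P)\).

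**Theorem 4.4.** *There are \(\tau_*,\eta_*>0\), depending only on \(\gamma,N,R,\rho,\kappa\), with the following property. Let \(\tau\ge\tau_*\) and \(\lambda\tau\le\eta_*\), and let \(T\) be sufficiently large in terms of these parameters. Then under Hypothesis 4.3 the whole infinite sequence of rounds contains at most*
\[
(R+1/\gamma)^2
\]
*mistakes. Moreover, \(|M(t)\cdot P|\) is bounded, for all \(t\) and all \(P\in\mathcal P\), by a constant depending only on \(\gamma,N,R\).*

After the last mistake the training signal is zero forever. The weights keep adapting at the fixed rate \(\lambda\), and every answer is within \(\rho\) of the label.

## 5. Discussion

Consider a chain of patterns in which neighbours have inner product \(0.15\) and all other pairs are orthogonal. Here \(\mu\le0.3\), so for \(\lambda\le1/8\) a chain of any length is reliable, however rarely a pattern recurs. Condition (H) forces \(\varepsilon N<0.303\), and so covers at most three such patterns.

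For a general initial vector of norm at most \(R\), where \(R>1\), we have
\[
\nu\le(R-1)\mu,\qquad \nu\le R\sqrt{\varepsilon\mu(1+\mu)}.
\]
The second bound follows from the Cauchy–Schwarz inequality and \(\|G\|\le1+\mu\). Thus (H) implies (6) for small \(\lambda\) when \(\kappa\le R+2\), and also when \(N\ge200\). In the remaining cases (H) admits a range \(1/(R+2)\le\varepsilon N<1/(R+1)\) which (6) may miss if the initial weights are large. We claim nothing new there.

The mistake bound in Theorem 4.4 is optimal for \(R=0\). Every labelling of \(m\) orthonormal patterns has margin \(\gamma=m^{-1/2}\), and the labels can be chosen to contradict the first \(m\) answers. The constants in the theorem do not depend on the dimension or on the particular patterns. We have not tried to optimize \(\eta_*\).

Tests cannot be allowed to run arbitrarily long, as they may in [8]. Take \(\lambda\le1/8\) and
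\[
P_0=(1,0),\qquad P_\pm=\bigl(\tfrac14,\pm\tfrac{\sqrt{15}}4\bigr),
\]
all labelled \(+1\). The margin is \(1/4\), and \(x_++x_-=x_0/2\). Suppose that from some time on \(I=0\), all three patterns recur, and every presentation is attracted to \((1,1)\) and lasts until \(|x-1|\le0.01\).

Start after a presentation of \(P_0\), and suppose by symmetry that the next different pattern is \(P_+\). A run of \(P_+\) following \(P_0\) starts with \(x_+\ge-1/8\), by Lemma 2.1. It therefore ends with \(x_0<1.3\) and \(x_+\ge0.99\). A subsequent run of \(P_0\) ends with \(x_0\le1.01\) and \(x_+>0.9\). In both cases \(x_-<-1/8\), so the next presentation of \(P_-\) is attracted to \((-1,-1)\), a contradiction.

The difficulty is that a long test drives \(M\cdot P\) to \(\pm1\), whereas a separating vector may need to take much larger values. The stopping rule leaves large values nearly unchanged and reinforces small ones.

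## 6. Proofs of theorems

### 6.1. Proof of Theorem 4.1

Condition (6) says that \(\mu<1\) and \(D<1-b\). Choose \(0<\delta<\rho\) with \(\xi=1-\delta-D>b\). Let \(X=\max\{1,\max_i|a_i|\}+D\), and take \(T_*\) from Lemma 2.1(c).

By (4) and symmetry, a presentation of \(P_i\) with signal \(s=\pm1\) ends with
\[
|x_i-s|<\delta,\qquad |y-s|<\delta. \tag{7}
\]
If (7) holds after one presentation of \(P_i\), then Proposition 3.1 gives \(sx_i\ge\xi\) at the start of the next. If that presentation has \(I=0\), Lemma 2.1(c) restores (7). Otherwise (7) holds with the new label. The theorem follows by induction. ∎

### 6.2. Proof of Theorem 4.2

Part (a) is Theorem 4.1 with \(\nu=0\). For the other parts we use the affine projections
\[
A_{j,s}M=M+(s-M\cdot P_j)P_j,\qquad s=\pm1 .
\]
If the \(P_j\) in some family are linearly independent, cyclic application of the maps \(A_{j,s_j}\) converges to a solution of the equations \(M\cdot P_j=s_j\) [11].

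**Lemma 6.1.** *Let \(P_1,\dots,P_n\) be linearly independent unit vectors with span \(V\). Let \(\Pi\) be the orthogonal projection onto \(V^\perp\), and let \(Z=\{\sum_j z_jP_j:|z_j|\le1\}\). If a closed convex set \(K\) is mapped into itself by all \(A_{j,\pm1}\), \(j\le n\), then \(\Pi M+Z\subset K\) for every \(M\in K\).*

*Proof.* We use induction on \(n\), the case \(n=0\) being trivial. Replacing \(K\) by \((K-\Pi M)\cap V\), we may assume \(\emptyset\ne K\subset V\), and must show \(Z\subset K\).

Let \(V'\) and \(Z'\) correspond to the first \(n-1\) vectors. Write \(P_n=p+\ell e\), where \(p\in V'\), \(e\) is a unit vector orthogonal to \(V'\), and \(0<\ell\le1\). Put \(J=\{M\cdot e:M\in K\}\). By induction \(Z'+Je\subset K\). In particular \(J=\{\xi:\xi e\in K\}\) is a closed interval.

For \(z\in Z'\),
\[
A_{n,s}(z+\xi e)\cdot e=(1-\ell^2)\xi+\ell(s-z\cdot P_n). \tag{8}
\]
As a function of \(\xi\), this is a contraction of \(J\) into itself. So \(J\) contains its fixed point \((s-z\cdot P_n)/\ell\).

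Fix \(z\) and \(s\), and put \(\xi=(s+z\cdot P_n)/\ell\). Applying the last remark to \((-z,s)\) and \((z,-s)\) gives \(\pm\xi\in J\). Since \((z-\xi e)\cdot P_n=-s\), the set \(K\) contains
\[
A_{n,s}(z-\xi e)=z-\xi e+2sP_n .
\]
It also contains \(z+\xi e\), and hence the midpoint \(z+sP_n\). By convexity \(Z\subset K\). ∎

*Proof of (b).* A *word* is a finite sequence of maps \(A_{j,s}\). Its *value* is the result of applying them in turn to \(0\). As the duration of a presentation of \(P_j\) with signal \(s\) tends to infinity, the state \((M,y)\) tends to \((A_{j,s}M,s)\). So if a word has value \(M\) and last sign \(s\), there are streams with arbitrarily long presentations that end arbitrarily near \((M,s)\).

Assume \(\mathcal P\) is reliable. Let \(S_i\) be the set of values of words in which the index \(i\) occurs, its last occurrence having sign \(+1\). For such a word, \((M\cdot P_i,s)\notin\mathcal B_-\). Otherwise, since \(\mathcal B_-\) is open, a long test of \(P_i\) after an approximating stream would give the wrong answer.

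By Lemma 2.1(b), therefore, \(M\cdot P_i\ge-b\), and \(M\cdot P_i\ge b\) if the last sign is \(-1\). If the last index is \(i\), then \(M\cdot P_i=1\). If it is not, reversing the last sign changes \(M\cdot P_i\) by at most \(2\varepsilon\). Consequently
\[
M\cdot P_i\ge b-2\min\{b,\varepsilon\}\qquad(M\in S_i). \tag{9}
\]

Suppose \(\mathcal P\) were linearly dependent. Solve a minimal linear relation for the pattern whose coefficient is smallest in absolute value. This gives \(P_i=\sum_j\alpha_jP_j\), with the \(P_j\) independent and \(|\alpha_j|\ge1\). Apply \(A_{i,1}\), and then cycle through the maps \(A_{j,-\operatorname{sign}\alpha_j}\). Then \(M\cdot P_i\to-\sum_j|\alpha_j|\le-1\), contradicting (9) because \(b<1\).

Now fix \(i\), and let \(K\) be the closed convex hull of \(S_i\). It lies in the span of \(\mathcal P\), and is mapped into itself by \(A_{i,1}\) and by all \(A_{j,\pm1}\) with \(j\ne i\). Define \(Z',e,\ell,J\) as in the preceding proof, with \(P_i\) in the role of \(P_n\). Lemma 6.1, applied to the other patterns, gives \(Z'+Je\subset K\), and again \(J\) is a closed interval.

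Choose \(z\in Z'\) with \(z\cdot P_i=\mu_i\). By (8) with \(s=1\), we have \((1-\mu_i)/\ell\in J\). Hence \(K\) contains
\[
-z+\frac{1-\mu_i}{\ell}\,e,
\]
whose inner product with \(P_i\) is \(1-2\mu_i\). Inequality (9) extends to \(K\), and (b) follows.

*Proof of (c).* Fix \(\mu\) in the stated interval and put \(\varepsilon=\mu/n\). We use patterns \(P_0,\dots,P_n\) with \(P_0\cdot P_j=\varepsilon\) for \(j\ge1\). Both Gram matrices below are strictly diagonally dominant, so such patterns exist.

First let \(P_j\cdot P_l=-\varepsilon\) for distinct \(j,l\ge1\). The projection of \(P_0\) onto the span of the others is
\[
\frac{\varepsilon}{1-\mu+\varepsilon}\sum_{j\ge1}P_j .
\]
Cycle many times through all patterns with sign \(+1\), and then many times through \(P_1,\dots,P_n\) with sign \(-1\). The resulting values of \(M\cdot P_0\) approach \(1-2\mu/(1-\mu+\varepsilon)\), which is less than \(b\) for large \(n\). The last sign is \(-1\), so the set is unreliable.

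Next let \(P_1,\dots,P_n\) be orthonormal. Since \(\mu<1/2\), the proof of Proposition 3.1 gives \(D_0<2\). Then (5) gives \(D_j\le4\varepsilon\) for \(j\ge1\), and \(D_0\le2\mu+4\varepsilon\). For large \(n\) we have \(2\mu+4\varepsilon<1-b\). The proof of Theorem 4.1, with this number in place of \(D\), shows that the set is reliable. ∎

### 6.3. Proof of Theorem 4.4

Put \(\theta=(1-\rho)/\kappa\) and \(n=N+1\). We first show that a successful test is nearly a projection onto the half-space \(x\ge\theta\).

**Lemma 6.2.** *Let \(X\ge1\) and \(0<\delta<\min\{\theta,1-\theta\}\). Let \(\tau\) be sufficiently large and \(\lambda\tau\) sufficiently small, in terms of \(X,\delta,\rho,\kappa\), and then let \(T\) be sufficiently large. Suppose a test takes \(x\) from \(x^-\) to \(x^+\), where \(|x^-|\le X\).*

(a) *If the test ends with \(y\ge1-\rho\), then \(|x^+-\max\{x^-,\theta\}|\le\delta\).*

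(b) *If \(x^-\ge\delta\), then the test ends with \(y\ge1-\rho\), and*
\[
x^+-x^-=h(\bar y-x^-)+\omega,
\]
*where \(h=1-e^{-\lambda\tau}\), \(|\bar y|\le1\), \(\omega\ge0\), and \(\omega=0\) if \(x^->1\).*

*Proof.* Put \(v=\lambda(X+1)\) and \(\alpha=2e^{-\tau}+\kappa v\). We require \(\tau\ge1\) and
\[
\lambda<\delta,\quad 2\alpha+v\tau\le\delta,\quad \alpha<\min\{\rho,1-\rho\},\quad (\kappa+2)\alpha<(\kappa-1)\theta .
\]
By (3), \(|\dot x|\le v\). The Lipschitz function \(E=y-g(x)\) thus satisfies \(|\dot E+E|\le\kappa v\) almost everywhere, so \(|E|\le\alpha\) for \(t\ge\tau\). At such times,
\[
y\ge1-\rho\ \Rightarrow\ x\ge\theta-\alpha,\qquad
y\le1-\rho\ \Rightarrow\ x\le\theta+\alpha. \tag{10}
\]

(a) If the test ends at time \(\tau\), then \(|x^+-x^-|\le v\tau\) and \(x^+\ge\theta-\alpha\), which suffices. If it ends later, then \(y(\tau)<1-\rho\), and \(y=1-\rho\) at the end. By (10),
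\[
|x^+-\theta|\le\alpha,\qquad x(\tau)\le\theta+\alpha,\qquad x^-\le\theta+\alpha+v\tau<1, \tag{11}
\]
and again (a) follows.

(b) By Lemma 2.1(a), \(x\) stays positive. Hence \(y\ge-\alpha>-(1-\rho)\) for \(t\ge\tau\). By Lemma 2.1(c), the uninterrupted solution has \(y(T)\ge1-\rho\) when \(T\) is large. So the test ends with \(y\ge1-\rho\).

Set \(\omega=x^+-x(\tau)\). The formula is then (3). If the test ends at \(\tau\), then \(\omega=0\). Otherwise (11) holds, so \(x^-<1\), and it remains to show that \(\omega\ge0\). This is clear if \(x(\tau)<\theta-\alpha\). Whenever \(t\ge\tau\) and \(|x-\theta|\le\alpha\), we have
\[
y-x\ge\kappa(\theta-\alpha)-\alpha-(\theta+\alpha)>0 .
\]
So if \(|x(\tau)-\theta|\le\alpha\), then \(x\) can never fall below \(x(\tau)\). ∎

The choice of \(\lambda\) in Lemma 6.2 depends on \(X\). We therefore need a bound \(X\) that does not depend on \(\lambda\) or on the particular patterns. A *block* will mean one of the index sets \(\{1,\dots,n\},\{n+1,\dots,2n\},\dots\).

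**Lemma 6.3.** *Let \(\mathcal Q\) be a set of unit vectors with \(u\cdot Q\ge\gamma\) for some unit vector \(u\) and all \(Q\in\mathcal Q\). Let \((Q_k)\) be a sequence in \(\mathcal Q\) in which every block contains all of \(\mathcal Q\). Consider a finite sequence*
\[
M_k=M_{k-1}+f_kQ_k,\qquad \|M_0\|\le R_1,\qquad |f_k|\le1 .
\]
*With \(x_k=M_{k-1}\cdot Q_k\), suppose that*
\[
f_k=h(\bar y_k-x_k)+\omega_k,
\]
*where \(h>0\), \(|\bar y_k|\le1\), \(\omega_k\ge0\), and \(\omega_k=0\) if \(x_k>1\). Then \(|M_k\cdot Q|\le X\) for all \(k\) and all \(Q\in\mathcal Q\), where \(X\) depends only on \(\gamma,n,R_1\).*

*Proof.* Let \(\sigma_1^2\ge\dots\ge\sigma_p^2\) be the positive eigenvalues of \(\sum_{Q\in\mathcal Q}QQ^{\mathsf T}\), with orthonormal eigenvectors \(v_j\). Put \(\sigma_{p+1}=0\). Then \(p\le n\) and \(1\le\sigma_1\le\sqrt n\). Let \(\Pi_j\) project orthogonally onto the span of \(v_1,\dots,v_j\). For any vector \(z\) and any \(Q\in\mathcal Q\),
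\[
|v_j\cdot Q|\le\sigma_j,\qquad |(z-\Pi_jz)\cdot Q|\le\sigma_{j+1}\|z\|,\qquad
\sigma_j^2\|\Pi_jz\|^2\le\sum_{Q'\in\mathcal Q}(z\cdot Q')^2. \tag{12}
\]

We bound one eigendirection at a time, starting with the weakest. Suppose that
\[
\sigma_{j+1}\le\gamma/2,\qquad |(M_k-\Pi_jM_k)\cdot Q|\le Y\quad\text{for all }k,Q. \tag{13}
\]
This is true for \(j=p\) with \(Y=0\). Put \(H=2(Y+2)/\gamma\) and \(W=H\,\Pi_ju\). By (12), \(Y+2\le W\cdot Q\le H\) for all \(Q\).

For \(F_k=\|\Pi_jM_k-W\|^2\), expansion gives \(F_k-F_{k-1}=2f_k(x_k-z_k)\), where
\[
z_k=W\cdot Q_k+(M_{k-1}-\Pi_jM_{k-1})\cdot Q_k-\tfrac12f_k\|\Pi_jQ_k\|^2\in[1,2H].
\]
Since \(\omega_k(x_k-z_k)\le0\),
\[
F_k-F_{k-1}\le2h(\bar y_k-x_k)(x_k-z_k)
\le2h(-x_k^2+3H|x_k|+2H)\le h(16H^2-x_k^2).
\]

Consider a complete block starting at \(M\). If \(|M\cdot Q|>5Hn\) for some \(Q\), then \(|x_k|\ge4Hn\) when that \(Q\) occurs, so \(F\) does not increase over the block. Otherwise (12) gives \(\sigma_j\sqrt F\le6Hn^{3/2}\) at the start of the block.

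Within any block, \(\sigma_j\sqrt F\) changes by at most \(n^{3/2}\). Initially it is at most \(\sqrt n(R_1+H)\). By induction over blocks it never exceeds \((6H+R_1+2)n^{3/2}\). Hence, for all \(k\),
\[
\sigma_j\|\Pi_jM_k\|\le Y':=(8H+R_1)n^{3/2}.
\]

If \(\sigma_j>\gamma/2\), then \(|M_k\cdot Q|\le Y+2Y'/\gamma\), and we stop. Otherwise \(j\ge2\), and by (12) condition (13) holds for \(j-1\) with \(Y+Y'\) in place of \(Y\). The process stops within \(n\) steps, and each bound depends only on \(\gamma,n,R_1\) and the number of steps taken. ∎

*Choice of constants.* Put
\[
\Lambda=R+1/\gamma,\quad R_1=\Lambda+1+1/\gamma,\quad L=2(\Lambda+1),\quad r=\theta/4,\quad \beta=\frac{\gamma^2r^2}{4n}.
\]
Take \(X\ge R_1\) from Lemma 6.3. Choose \(\zeta\in(0,1)\) with \(\Lambda^2(1-\zeta)^{-3}<\lfloor\Lambda^2\rfloor+1\), and then \(\delta>0\) with
\[
\delta\le\zeta,\qquad \delta<1-\theta,\qquad (n+1)\delta\le\gamma r/2,\qquad nL\delta\le\zeta\beta .
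\]
Choose \(\tau_*,\eta_*\) and \(T\) by Lemma 6.2. Enlarge \(T\), using Lemma 2.1(c), so that a correction starting with \(|x|\le X\) ends with \(x\) within \(\delta\) of the label.

*The effect of a round.* Let \(\mathcal Q=\{s(P)P:P\in\mathcal P\}\), and let \(Q_k\) be the signed pattern of round \(k\). Let \(M_k\) be the weight vector after that round, with \(M_0=M(t_0)\), and put \(x_k=M_{k-1}\cdot Q_k\). By symmetry and Lemma 6.2, whenever \(|x_k|\le X\) we have
\[
M_k=M_{k-1}+(\Delta_k+e_k)Q_k,\qquad |e_k|\le\delta. \tag{14}
\]
In a correct round, \(\Delta_k=(\theta-x_k)_+\). In a mistake, \(x_k<\delta\) and \(\Delta_k=1-x_k>1-\delta\).

Let \(\phi(M)\) be the distance from \(M\) to the polyhedron
\[
C=\{M':M'\cdot Q\ge\theta\text{ for all }Q\in\mathcal Q\}.
\]
Moving \(M\) in the direction \(u\) shows that
\[
\max_Q(\theta-M\cdot Q)_+\ge\gamma\,\phi(M),
\]
an elementary case of Hoffman's error bound [6].

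Call a block *far* if it starts with \(\phi>r\). In a far block some \(M\cdot Q\) starts below \(\theta-\gamma r\). If (14) holds throughout the block, this inner product is at least \(\theta-\delta\) just after the round of \(Q\). Summing over the block gives \(\sum\Delta_k\ge\gamma r-(n+1)\delta\ge\gamma r/2\), and so
\[
\sum\Delta_k^2\ge\beta. \tag{15}
\]

*Learning.* Put \(M^*=u/\gamma\), so that \(\|M_0-M^*\|\le\Lambda\). When \(\Delta_k>0\) we have \(x_k+\Delta_k\le1\le M^*\cdot Q_k\). Therefore
\[
\|M_{k-1}+\Delta_kQ_k-M^*\|^2\le\|M_{k-1}-M^*\|^2-\Delta_k^2 .
\]
Suppose a block starts within distance \(\Lambda\) of \(M^*\). By induction on its rounds, this distance stays at most \(\Lambda+n\delta\le\Lambda+1\). Thus \(\|M_k\|\le R_1\le X\), and (14) applies throughout the block. Including the error \(e_k\), we obtain
\[
\|M_k-M^*\|^2\le\|M_{k-1}-M^*\|^2-\Delta_k^2+L\delta .
\]
If the block is far, (15) shows that the squared distance falls by at least \((1-\zeta)\sum\Delta_k^2\ge(1-\zeta)\beta\).

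Hence there is a first block that is not far, and it starts with \(\|M\|\le R_1\). Each earlier mistake has \(\Delta_k^2\ge(1-\zeta)^2\). The number of earlier mistakes is therefore at most \(\Lambda^2(1-\zeta)^{-3}\). Being an integer, it is at most \(\Lambda^2\).

*Retention.* Starting with that first block, we prove by induction that every block begins with \(\phi\le2r\), and that every round begins with \(\phi\le3r\) and \(|x_k|\le X\).

In such a round \(x_k\ge\theta-3r=r\ge\delta\). By Lemma 6.2(b) the round is correct, and its increment \(f_k=\Delta_k+e_k\) has the form required in Lemma 6.3. Also \(|f_k|\le\theta-r+\delta\le1\). Lemma 6.3, applied to the rounds from that first block through round \(k\), gives \(|M_k\cdot Q|\le X\) for all \(Q\).

The point \(M_{k-1}+\Delta_kQ_k\) is the projection of \(M_{k-1}\) onto a half-space containing \(C\). Its squared distance from \(C\) is therefore at most \(\phi(M_{k-1})^2-\Delta_k^2\). Since \(6r+\delta\le L\), it follows that
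\[
\phi(M_k)\le\phi(M_{k-1})+\delta,\qquad
\phi(M_k)^2\le\phi(M_{k-1})^2-\Delta_k^2+L\delta .
\]
The first inequality keeps \(\phi\le2r+n\delta\le3r\) throughout the block. If the block is not far, it ends with \(\phi\le r+n\delta\le2r\). If it is far, the second inequality and (15) show that \(\phi^2\) changes over the block by at most \(-\beta+nL\delta<0\). In both cases the next block begins with \(\phi\le2r\).

This completes the induction, and no further mistake occurs. Finally, \(|M\cdot P|\le X\) for every pattern between rounds. By (3), \(M\) stays within distance \(2X\) of its value at the start of a round. Hence \(|M(t)\cdot P|\le3X\) at all times. ∎
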